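\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\OOO}{\mathcal{O}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathrm{U}}}
\newcommand{\Release}{\mathbin{\mathrm{R}}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\Sm}{\mathit{Small}}
\newcommand{\No}{\mathit{No}}
\DeclareMathOperator{\Nx}{Nx}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\wdt}{width}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}

\begin{document}

\title{The Width of Compositional $\mathit{AP}$-observation Automata Is Uncomputable When Two Propositions May Switch in One Interval}
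\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Width of Compositional $\mathit{AP}$-observation Automata}
\institute{}
\maketitle

\begin{abstract}
Sampling a continuous-time signal hides the order in which atomic propositions switch within a sampling interval.
The $\mathit{AP}$-observation automata of Pruekprasert and Eberhart avoid this loss by allowing one switch per interval.
Four observations per subformula then determine the truth of any next-free Linear Temporal Logic (LTL) formula.
This work shows how far that method extends when two propositions may switch in one interval.
We consider schemes that certify a specification bottom-up, with any finite number of components, each of which passes one of $K$ arbitrary untimed assertions across each sampling instant.
This includes tables with new observation patterns, linked by truth values at the sampling instants and applied to any equivalent formula.
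Every specification has a complete scheme for some $K$, and we call the least such $K$ its width.
For every $K\ge2$, we prove that no algorithm distinguishes width at most two from width greater than $K$, even at temporal depth four.
Hence no algorithm approximates the width.
Moreover, when rewriting makes a five-observation translation complete, the size of the rewritten formula has no computable bound.
These are limits of the compositional method: the underlying verification problem remains decidable.
\end{abstract}

\section{Introduction}

Abstraction-based verification replaces a continuous-time system by a finite symbolic model and checks a specification, typically in \emph{Linear Temporal Logic} (LTL)~\cite{pnueli}, on that model.
The model sees a trajectory in slices of fixed duration.
It records how each atomic proposition behaves in a slice, but not how the switching times of different propositions compare.
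Since LTL speaks about the order of events, the missing information can decide whether the specification holds.

Pruekprasert and Eberhart~\cite{pe} translate next-free LTL into \emph{$\mathit{AP}$-observation automata} under two assumptions: within one sampling period, no proposition switches twice, and no two propositions switch.
As in the construction of Vardi and Wolper~\cite{vw}, a state assigns a value to every subformula.
Here the value is one of four observations, and a table for each connective relates it to the values of the arguments.
Pruekprasert and Eberhart note that further observations arise without their assumptions and leave a sound translation for that case open.
They propose additional observation patterns as the way to handle more systems.

A similar difficulty is known in switching circuits, where changing several inputs at once causes \emph{hazards}.
Three-valued evaluation treats such changes soundly~\cite{eichelberger}.
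Every Boolean function has a circuit on which this evaluation loses nothing~\cite{huffman}, although that circuit may be exponentially larger than an ordinary one~\cite{hazard}.
In temporal logic, the corresponding gap separates the compositional semantics from the thorough semantics~\cite{bg}, and a rewriting that closes it is called a \emph{semantic minimization}~\cite{gh}.
One may therefore hope that enough observations, together with a rewriting of the specification, restore the precision of~\cite{pe}.

\subsubsection{Contribution.}
We keep the first assumption of~\cite{pe} and drop the second.
Soundness is then easy to obtain with one more observation.
To study completeness, we introduce \emph{observation schemes}.
A scheme has finitely many ordered components, which play the role of subformulas.
At each sampling instant, each component makes one of at most $K$ assertions about the future order of events.
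It justifies this assertion from the current slice and from the assertions made at the next instant by itself and by earlier components.
We call $K$ the \emph{width}.
The assertions need not be definable in LTL, or even regular, and reasoning inside a slice is unrestricted.

Our main result, Theorem~\ref{thm:main}, is a gap theorem.
From $K$ and a set of Wang tiles, we construct a specification of temporal depth four and a symbolic model that satisfies it, with at most two switches per slice.
If the tiles do not tile the plane, some rewriting makes the five-observation translation complete on all inputs.
If they do, no scheme of width $K$ verifies even this one model.
Thus no fixed width suffices for all specifications, and the least sufficient width, which always exists, can be neither computed nor approximated.

The closest earlier result is Kuperberg's theorem that definability in positive first-order logic on finite words is undecidable~\cite{kuperberg}; this logic coincides with positive LTL~\cite{km}.
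We borrow from~\cite{kuperberg} the ideas of superposing two computations, telling them apart by residues and heights, and making overfull letters trivial.
The lower bound there is an Ehrenfeucht--Fra\"iss\'e argument that relies on the inability of first-order logic to count.
It does not apply to our assertions, which can count and can carry additional memory.
We use instead a recurrence lemma for arbitrary colorings (Lemma~\ref{lem:collision}), which yields the gap between two and any $K$.

\subsubsection{Outline.}
Section~\ref{sec:signals} describes signals and their samples.
Section~\ref{sec:schemes} defines the translation and the schemes, and states the main theorem.
Section~\ref{sec:tilings} builds a discrete-time specification from a tile set.
Section~\ref{sec:verification} moves it to continuous time and proves the theorem.
Section~\ref{sec:example} gives examples.
The longer proofs are in Appendix~\ref{app}.

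\subsubsection{Notations.}
Infinite words are indexed from $0$, and $w_{\ge k}$ is the suffix of $w$ from position $k$.
Intervals of positions are intervals of integers, and $\Z_N$ is the group of integers modulo $N$.
The \emph{temporal depth} of a formula is its maximal number of nested temporal operators.

\section{Signals and LTL Specifications}\label{sec:signals}

\subsection{LTL on Partial Words}

A \emph{partial valuation} of a finite set of propositions is a set of literals without a complementary pair.
It is a \emph{valuation} if it mentions every proposition.
Infinite sequences of these are \emph{partial words} and \emph{total words}, respectively.
A total word $\sigma$ is a \emph{completion} of a partial word $v$ if $v_i\subseteq\sigma_i$ for all $i$.

Formulas are in negation normal form.
They are built from $\top$, $\bot$ and literals by $\land$, $\lor$, $\Next$, $\Until$ and $\Release$, with $\Diamond\alpha=\top\Until\alpha$ and $\Box\alpha=\bot\Release\alpha$.
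On a partial word, a literal holds at a position iff it belongs to the letter there, and the connectives have their usual meaning.
Thus $v\vDash\alpha$ says that $\alpha$ is definitely true in Kleene's three-valued logic.
Two formulas are \emph{equivalent} if they agree on total words.

Satisfaction is \emph{monotone}: it is preserved when letters are enlarged.
In particular, if $v\vDash\alpha$, then all completions of $v$ satisfy $\alpha$.
We call $\alpha$ \emph{Kleene-exact} if the converse holds for every $v$.
As in~\cite{pe}, a formula without $\Next$ is called \emph{continuous-time}.
Such formulas are invariant under \emph{stuttering}, that is, under replacing each letter by a positive finite number of copies~\cite{lamport}.

\subsection{Signal Words and Information Loss}

Let $\AP$ be a finite set of propositions and $\tau>0$ a sampling period.
A \emph{signal} assigns a valuation of $\AP$ to every time $t\ge0$.
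We take signals to be right-continuous, with finitely many switches in bounded intervals.
The signal semantics of a continuous-time formula is then its semantics on the \emph{trace} of the signal, the total word of its successive values, which is defined up to stuttering.

We assume that no proposition switches twice within a period of length $\tau$.
In the slice $[k\tau,(k+1)\tau]$, a proposition then holds throughout, only at the beginning, only at the end, or never.
These are the observations $\mathsf A,\mathsf Z,\mathsf E,\mathsf N$ of~\cite{pe}.
They carry the same information as the values at the two endpoints.
We therefore identify a \emph{signal word}, the sequence of observations of a signal, with its sequence $w=w_0w_1\ldots$ of sampled valuations.

A \emph{passage} from a valuation $a$ to a valuation $a'$ is a nonempty finite sequence $\pi$ of valuations that starts with $a$, such that each proposition changes at most once along $\pi a'$.
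The \emph{resolutions} of $w$ are the elements of
\[
 \Res(w)=\{\pi_0\pi_1\ldots \mid \pi_k\text{ is a passage from }w_k\text{ to }w_{k+1}\text{ for all }k\}.
\]
Up to stuttering, these are exactly the traces of the signals sampled as $w$.
To realize a resolution, place the switches of slice $k$ at offsets in $(1-2^{-k},1-2^{-k-1})\tau$.
Switches in different slices are then more than $\tau$ apart.

A signal word is \emph{good} for a continuous-time formula $\phi$ if all its resolutions satisfy $\phi$.
A \emph{symbolic model} $\SSS$ is a finite transition system whose infinite runs spell signal words.
It \emph{satisfies} $\phi$ if all these words are good.
This is decidable: a B\"uchi automaton can guess the passages, which have bounded length up to stuttering, and check $\neg\phi$ on their concatenation.

\section{Compositional $\mathit{AP}$-observation Automata}\label{sec:schemes}

\subsection{A Sound Translation with Five Observations}

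Call slice $k$ of $w$ \emph{clean} if $w_k$ and $w_{k+1}$ differ in at most one proposition.
Following the ternary simulation of circuits~\cite{eichelberger}, we put
\[
 \widehat w=w_0u_0w_1u_1\ldots,\qquad
 u_k=\begin{cases}w_k&\text{if slice $k$ is clean,}\\ w_k\cap w_{k+1}&\text{otherwise.}\end{cases}
\]
Let $\AAA_\phi$ be the automaton of~\cite{vw} for $\phi$, with literals treated as atoms, which processes $w_ku_k$ when it reads the observations of slice $k$.
It has $2^{O(|\phi|)}$ states and accepts $w$ iff $\widehat w\vDash\phi$.

The observation of a subformula is its triple of truth values at $w_k,u_k,w_{k+1}$.
In a clean slice the first two values agree, which leaves four triples.
In any other slice, induction on the subformula shows that truth at $u_k$ implies truth at both ends.
This leaves the triples $111$, $100$, $001$, $000$ and a fifth one, $101$, which guarantees the subformula at both ends only.

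Lemma~\ref{lem:sound} below shows that $\AAA_\phi$ accepts only good words.
If all slices of $w$ are clean, as in~\cite{pe}, then $\widehat w$ is a stuttering of $w$, and $\AAA_\phi$ accepts $w$ iff $w$ is good.
We call $\phi$ \emph{exact} if $\AAA_\phi$ accepts every good word.

\subsection{Observation Schemes}

Our lower bound should not depend on this particular choice of observations.
We therefore retain only the way in which information moves between subformulas and between slices.

\begin{definition}\label{def:scheme}
An \emph{assertion} is a set of total words over $\AP$ that is invariant under stuttering.
A \emph{scheme} is a sequence $(\OOO_1,\ldots,\OOO_D)$ of nonempty finite sets of assertions, called its \emph{components}.
Its \emph{size} is $D$ and its \emph{width} is $\max_j|\OOO_j|$.
A \emph{certificate} of $\phi$ on a signal word $w$ chooses $\nu_k(j)\in\OOO_j$ for all $k\ge0$ and $1\le j\le D$, subject to the following conditions.
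\begin{description}
\item[(C1)] $\Res(w_{\ge k})\subseteq\nu_k(j)$.
\item[(C2)] If $\pi$ is a passage from $w_k$ to $w_{k+1}$, and $\rho$ starts with $w_{k+1}$ and belongs to $\nu_{k+1}(1)\cap\dots\cap\nu_{k+1}(j)$, then $\pi\rho\in\nu_k(j)$.
\item[(C3)] Every word in $\nu_0(1)\cap\dots\cap\nu_0(D)$ that starts with $w_0$ satisfies $\phi$.
\end{description}
The scheme \emph{verifies} $\phi$ on $\SSS$ if every word of $\SSS$ has a certificate.
It is \emph{complete} for $\phi$ if every good word has one.
\end{definition}

Condition (C1) says that the assertions are true.
An automaton ensures this through its acceptance condition, on which we place no restriction.
Condition (C2) is compositionality: a component relies only on itself and on earlier components, as in a cascade of automata~\cite{kr}.
By (C1) and (C3), only good words have certificates.

In~\cite{pe}, consecutive states are linked by the truth value of each subformula at their common sampling instant.
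Consider an extension in which this value may also be unknown.
Suppose that its tables soundly derive the value of a formula at the start of a slice from the observations of the propositions and the values of its subformulas, itself included, at the end.
Its runs with correct values are certificates of width three, however many patterns the tables use inside the slice.
Larger widths allow observations that remember more than a truth value.
Since Definition~\ref{def:scheme} depends only on the meaning of $\phi$, it also covers every rewriting of $\phi$.

\begin{lemma}\label{lem:sound}
Every continuous-time formula $\phi$ has a scheme of width at most two, with one component per subformula, in which every word accepted by $\AAA_\phi$ has a certificate.
In particular, $\AAA_\phi$ accepts only good words.
\end{lemma}

The proof is in Appendix~\ref{app:sound}.

\subsection{The Width of a Specification}

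Let $\wdt(\phi)$ be the least width of a complete scheme for $\phi$.
The next proposition, proved in Appendix~\ref{app:finite}, shows that it is well defined.
Its second part is in the spirit of the positive results for unary temporal logic in~\cite{km}.

\begin{proposition}\label{prop:finite}
If a continuous-time formula $\phi$ has $n$ subformulas, then $\wdt(\phi)\le2^{2^n}$.
If its only temporal operators are $\Diamond$ and $\Box$, then $\wdt(\phi)\le2$.
\end{proposition}

\begin{problem}\label{prob}
Fix $K\ge2$. Given a continuous-time formula $\phi$, decide whether $\wdt(\phi)\le K$.
\end{problem}

A \emph{Wang tile} is a unit square with labeled sides.
In a tiling, adjacent tiles carry the same label on their common side.
Berger proved that it is undecidable whether a finite tile set tiles the plane~\cite{berger}.
By a \emph{strip} we mean a bi-infinite horizontal strip.

\begin{theorem}\label{thm:main}
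There is a computable function $H$ with the following property.
From $K\ge2$ and a finite tile set $T$, one can compute a continuous-time formula $\phi$ of temporal depth at most four and a symbolic model $\SSS$ that satisfies $\phi$.
At most two propositions switch in each slice of $\SSS$, and:
\begin{enumerate}
\item If $T$ does not tile the plane, then $\phi$ is equivalent to an exact formula. In particular, $\wdt(\phi)\le2$.
\item If $T$ tiles a strip of height $H(K,D)$, then no scheme of width at most $K$ and size at most $D$ verifies $\phi$ on $\SSS$. In particular, if $T$ tiles the plane, then no scheme of width at most $K$ does, and $\wdt(\phi)>K$.
\end{enumerate}
\end{theorem}

The set $\AP$ depends on $K$ and $T$.
Remark~\ref{rem:five} trades the bound on the depth for a fixed set of five propositions.

\section{From Tilings to Specifications}\label{sec:tilings}

Fix $K$ and $T$, and let $C=2^K$ and $m=4C$.
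We construct a graph whose walks describe horizontal bands of a tiling, and a formula that asks whether a sequence of edges is a walk.
Uncertain letters will superpose two nearby bands.

\subsection{The Graph of a Tile Set}

A \emph{vertex} consists of a vertically matching column of tiles $\theta_0,\ldots,\theta_m$, listed from bottom to top, labels $\gamma_0,\ldots,\gamma_m$, a \emph{lane} $r\in\Z_{2m+1}$, and a bit that says whether it is \emph{marked}.
In a marked vertex, the east label of each $\theta_j$ must be $\gamma_j$.
There is an edge from $a$ to $a'$, whose data we prime, in two cases:
\begin{itemize}
\item $a$ is unmarked, $r'=r$, and for all $j$, $\gamma'_j=\gamma_j$ and the east label of $\theta_j$ is the west label of $\theta'_j$;
\item $a$ is marked, and for all $j$, the west label of $\theta'_j$ is $\gamma'_j$.
\end{itemize}
A \emph{walk} is a sequence of consecutive edges.
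From just after one mark up to the next, it describes a rectangle with equal west and east sides.

Write $a\prec a'$ if both or neither are marked, and for some $d\in[1,m]$ we have $r'=r+d$ and $\theta'_0=\theta_d$.
This relation need not be transitive, but it is irreflexive and asymmetric because there are $2m+1$ lanes.
For edges, $e\prec e'$ means that both the sources and the targets are related by $\prec$.
Sequences of equal length are compared position by position.
A \emph{stack} is a sequence of walks $W_1\prec W_2\prec\cdots$ of equal length.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item If $T$ tiles no $\ell\times\ell$ square, there is no stack of $\ell$ walks of length $2\ell$.
\item If $T$ tiles a strip of height $N+m$, there are an even $s\ge2$ and sequences $R_0,\ldots,R_{N-1}$ of $s$ vertices each, such that every concatenation of them is the vertex sequence of a walk, and $R_i\prec R_j$ whenever $1\le j-i\le m$.
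\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:graph}.
Call a set of edges \emph{small} if it has at most one element or is $\{e,e'\}$ with $e\prec e'$.
Given small sets $L_0,L_1,\ldots$, a \emph{track} on an interval $I$ is a walk $(e_i)_{i\in I}$ with $e_i\in L_i$.
An \emph{infinite track} is a track on $[0,\infty)$.

\begin{lemma}\label{lem:parallel}
If two tracks on the same interval are distinct, one is $\prec$ the other.
\end{lemma}
\begin{proof}
Distinct edges of a small set have distinct sources and distinct targets.
Hence tracks that agree at one position agree everywhere.
If $e_i\prec e'_i$, the source of $e_{i+1}$ is $\prec$ that of $e'_{i+1}$.
These two edges are then distinct, and asymmetry forces $e_{i+1}\prec e'_{i+1}$.
\qed
\end{proof}

\subsection{The Specification and Its Rewriting}

Let $\Var$ contain a variable $b_e$ for each edge $e$, and one more variable $\fin$. Define
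\begin{gather*}
 \Sm=\bigvee_{X\text{ small}}\ \bigwedge_{e\notin X}\neg b_e,
 \qquad
 \No_e=\neg b_e\lor\bigvee_{e'\ne e}b_{e'},\\
 \psi=\Box\Sm\land\Bigl(\Box\neg\fin\ \lor\ \Diamond\bigwedge_{ee'\text{ a walk}}(\No_e\lor\Next\No_{e'})\Bigr).
\end{gather*}
The \emph{list} of a partial valuation $a$ is the set of edges $e$ for which $\No_e$ fails in $a$.
Equivalently, $e$ is in the list iff $a$ can be completed so that $b_e$ is the only true edge variable.
The formula $\Sm$ holds in $a$ iff the set $\{e\mid\neg b_e\notin a\}$ is small, iff $\Sm$ holds in all completions of $a$.
In this case the list is small too.
The tracks of a word $v\vDash\Box\Sm$ are those of its sequence of lists.

The $\Diamond$-subformula of $\psi$ fails on a total word exactly when that word spells an infinite walk.
Since $\fin$ can be completed independently of the edge variables, all completions of $v$ satisfy $\psi$ iff
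\begin{equation}\label{eq:good}
 v\vDash\Box\Sm,\quad\text{and}\quad v\vDash\Box\neg\fin\ \text{ or }\ v\text{ has no infinite track}.
\end{equation}

\begin{lemma}\label{lem:rewrite}
If $T$ does not tile the plane, then $\psi$ is equivalent to a Kleene-exact formula.
\end{lemma}

The proof is in Appendix~\ref{app:rewrite}.
By Lemma~\ref{lem:graph}, a bounded look-ahead assigns a bounded height to a track, and distinct tracks have consistently ordered heights.
A track that visits both extreme heights leaves no room for another one.
This allows a formula to follow a track without ever testing that a second track is absent.

\subsection{Indistinguishable Walks}

For the lower bound, each component of a scheme will color a word by the set of its assertions that contain the word.
We need two parallel walks that receive the same color from the first component, then from the second, and so on.
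It is essential that $m$, which is built into $\psi$, does not depend on the number of components.

\begin{lemma}\label{lem:collision}
Let $m=4C$. From $C$ and $D$ one can compute $n$ and $N$ with the following property.
For any colorings $\kappa_1,\ldots,\kappa_D$ of the finite words over $\{0,\ldots,N-1\}$, with at most $C$ colors each, there are words $x_1\ldots x_n$ and $y_1\ldots y_n$ and indices $1\le t_0\le t_1\le\dots\le t_D\le n$ such that
\begin{gather*}
 y_t=x_t\ \text{ for }t<t_0,\qquad 1\le y_t-x_t\le m\ \text{ for }t\ge t_0,\\
 \kappa_j(x_1\ldots x_{t_j})=\kappa_j(y_1\ldots y_{t_j})\ \text{ for }1\le j\le D.
\end{gather*}
\end{lemma}

The proof, in Appendix~\ref{app:collision}, combines two standard tools.
An energy-increment argument finds a segment of coordinates that has little influence on a smoothed version of the last coloring.
The earlier colorings are dealt with inside that segment.
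The averaging argument behind Poincar\'e recurrence then deals with the last coloring on the remaining coordinates.

We apply the lemma to the following set $\LLL$ of partial words.
Each letter determines $\fin$.
It either makes one variable $b_e$ true, or leaves two variables $b_e,b_{e'}$ with $e\prec e'$ undetermined, and it makes all other edge variables false.
Finally, $\fin$ may be true at position $i$ only if there is no track on $[0,i]$.
Every $v\in\LLL$ satisfies~\eqref{eq:good}.
A finite transition system generates $\LLL$ by remembering the last edges of the tracks on $[0,i]$.

\begin{lemma}\label{lem:fool}
Let $N$ be as in Lemma~\ref{lem:collision}, and suppose that $T$ tiles a strip of height $N+m$.
Let $\kappa_1,\ldots,\kappa_D$ color the total words over $\Var$ with at most $C$ colors each.
Then there are $v\in\LLL$, total words $\sigma,\sigma'$, and even positions $i_1\ge\dots\ge i_D$ such that:
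\begin{enumerate}
\item $\sigma\nvDash\psi$, and $v_i\subseteq\sigma_i$ for all $i<i_1$;
\item $v_i\subseteq\sigma'_i$ for all $i\ge i_D$;
\item $\kappa_j(\sigma_{\ge i_j})=\kappa_j(\sigma'_{\ge i_j})$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $s$ and $R_0,\ldots,R_{N-1}$ from Lemma~\ref{lem:graph}.
Let $\sigma[x_1\ldots x_t]$ be the total word that spells the walk with vertex sequence $R_{x_t}\cdots R_{x_1}R_0^\omega$ and makes $\fin$ true exactly from position $ts$ on.
Apply Lemma~\ref{lem:collision} to the colorings $x\mapsto\kappa_j(\sigma[x])$, and put
\[
 \sigma=\sigma[x_1\ldots x_n0],\qquad \sigma'=\sigma[y_1\ldots y_n0],\qquad i_j=(n+1-t_j)s.
\]
Then $\sigma_{\ge i_j}=\sigma[x_1\ldots x_{t_j}]$, and likewise for $\sigma'$, which gives item 3.
The word $\sigma$ spells an infinite walk and reaches $\fin$, so it violates $\psi$.

Let $i^*=(n+2-t_0)s-1$ be the last position of the block with index $t_0$, and set
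\[
 v_i=\begin{cases}\sigma_i&\text{if }i<s,\\ \sigma_i\cap\sigma'_i&\text{if }s\le i<i^*,\\ \sigma'_i&\text{if }i\ge i^*.\end{cases}
\]
Since $s\le i_D\le i_1\le i^*$, items 1 and 2 hold.
At each position in $[s,i^*]$, the vertex of $\sigma$ is $\prec$ that of $\sigma'$.
Hence the letters of $v$ have the form required in $\LLL$.
A track from position $0$ starts with the edge of $\sigma$, so by Lemma~\ref{lem:parallel} it follows $\sigma$ on $[0,i^*)$.
It cannot continue, because the only edge listed at $i^*$ starts at the vertex of $\sigma'$.
As $\fin$ is true only after $i^*$, we have $v\in\LLL$.
\qed
\end{proof}

\section{System Verification}\label{sec:verification}

\subsection{Encoding Letters by Switching Orders}

We represent a variable by the order in which two propositions become true.
Let $\AP$ consist of a clock proposition $c$ and of propositions $p_\beta,q_\beta$ for each $\beta\in\Var$.
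A partial word $\rho$ over $\AP$ is \emph{clocked} if every letter determines $c$ and $c$ changes infinitely often.
Its maximal factors with constant $c$ are its \emph{rounds}, numbered $-1,0,1,\ldots$
We define a partial word $\dec(\rho)$ over $\Var$.
Its letter $i\ge0$ contains $\beta$ if some letter of round $i$ satisfies $p_\beta\land\neg q_\beta$.
It contains $\neg\beta$ if all letters of round $i$ satisfy $\neg p_\beta\lor q_\beta$.

Let $\lambda$ range over the literals $c$ and $\neg c$, with complement $\bar\lambda$, and let $\idle=\bigwedge_\beta(\neg p_\beta\land\neg q_\beta)$. Put
\begin{align*}
 \WF&=\bigwedge_\lambda\Box\Bigl(\bar\lambda\lor\lambda\Until\bigl(\lambda\land\idle\land((\lambda\land\idle)\Until(\bar\lambda\land\idle))\bigr)\Bigr),\\
 \Nx\alpha&=\bigvee_\lambda\bigl(\lambda\land(\lambda\Until(\bar\lambda\land\alpha))\bigr).
\end{align*}
On words that determine $c$ everywhere, $\WF$ says that $c$ changes infinitely often, and only between two idle letters.
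The formula $\Nx\alpha$ says that $\alpha$ holds at the first position of the next round.
We translate a formula $\alpha$ over $\Var$ into a continuous-time formula $\alpha^\sharp$ by
\begin{gather*}
 \beta^\sharp=\Nx\bigvee_\lambda\bigl(\lambda\Until(\lambda\land p_\beta\land\neg q_\beta)\bigr),\\
 (\neg\beta)^\sharp=\Nx\bigvee_\lambda\bigl(\lambda\land((\neg p_\beta\lor q_\beta)\Until\bar\lambda)\bigr),
 \qquad (\Next\alpha)^\sharp=\Nx\alpha^\sharp,
\end{gather*}
leaving the other connectives unchanged.
By induction on $\alpha$, the formula $\alpha^\sharp$ holds at any given position of round $i-1$ of a clocked word $\rho$ iff $\alpha$ holds at position $i$ of $\dec(\rho)$.
In particular,
\begin{equation}\label{eq:dec}
 \rho\vDash\alpha^\sharp\iff\dec(\rho)\vDash\alpha.
\end{equation}

\begin{lemma}\label{lem:transfer}
If $w$ is good for $\WF$, then $\widehat w$ is clocked and satisfies $\WF$, and $\dec$ maps $\Res(w)$ onto the set of completions of $\dec(\widehat w)$.
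Consequently, if $\alpha$ is Kleene-exact, then $\WF\land\alpha^\sharp$ is exact.
\end{lemma}

The proof is in Appendix~\ref{app:transfer}.
In the other direction, we encode a partial word $v$ over $\Var$ as a sequence $\enc(v)$ of valuations, with one round per letter.
The round of $v_i$ has $c$ true iff $i$ is even, and starts with an idle valuation.
Then, for each $\beta$ in a fixed order, the pair $(p_\beta,q_\beta)$ runs through
\[
 \begin{array}{ll}
 10,\ 11,\ 01,\ 00\quad&\text{if }\beta\in v_i,\\
 01,\ 11,\ 01,\ 00&\text{if }\neg\beta\in v_i,\\
 11,\ 01,\ 00&\text{otherwise,}
 \end{array}
\]
while all other pairs stay at $00$.
Let $w(v)$ be $\enc(v)$ preceded by the all-false valuation.
As a signal word, $w(v)$ has at most two switches per slice, is good for $\WF$, and satisfies $\dec(\widehat{w(v)})=v$.
Completing a letter of $v$ only inserts valuations $10$ or $01$ into slices from $00$ to $11$.
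The round of the completed letter is therefore a concatenation of passages for the slices of the original round.

\subsection{Limits of Compositional Verification}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\phi=\WF\land\psi^\sharp$.
Translated literals have temporal depth two, so $\psi^\sharp$ has depth at most four, and $\WF$ has depth three.
Let $\SSS$ generate the words $w(v)$ with $v\in\LLL$.
It is obtained from the transition system for $\LLL$ by recording the parity of the position and subdividing transitions.
It satisfies $\phi$ by~\eqref{eq:good}, \eqref{eq:dec} and Lemma~\ref{lem:transfer}.

If $T$ does not tile the plane, Lemma~\ref{lem:rewrite} gives a Kleene-exact $\alpha$ equivalent to $\psi$.
Then $\WF\land\alpha^\sharp$ is equivalent to $\phi$ by~\eqref{eq:dec}, and exact by Lemma~\ref{lem:transfer}.
Together with Lemma~\ref{lem:sound}, this proves item 1.

For item 2, let $H(K,D)=N+m$, with $N$ from Lemma~\ref{lem:collision}.
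Suppose that $T$ tiles a strip of this height and that a scheme $(\OOO_1,\ldots,\OOO_D)$ of width at most $K$ verifies $\phi$ on $\SSS$.
(A smaller scheme can be padded with trivial components.)
Color the total words over $\Var$ by
\[
 \kappa_j(\sigma)=\{O\in\OOO_j\mid\enc(\sigma)\in O\}.
\]
Each $\kappa_j$ has at most $2^K=C$ colors.
Take $v,\sigma,\sigma',i_1,\ldots,i_D$ from Lemma~\ref{lem:fool}, and let $\nu$ be a certificate on $w=w(v)$.
Let $k_j$ be the position in $w$ where the round of $v_{i_j}$ starts, so that $k_1\ge\dots\ge k_D$.

Since $\sigma$ completes $v$ before $i_1$, the word $\rho^0=w(\sigma)$ has suffixes $\rho^0,\ldots,\rho^{k_1}$ with the following properties.
Each $\rho^k$ starts with $w_k$.
For $k<k_1$, we have $\rho^k=\pi_k\rho^{k+1}$ with $\pi_k$ a passage from $w_k$ to $w_{k+1}$.
Finally, $\rho^{k_j}=\enc(\sigma_{\ge i_j})$, because $i_j$ is even.

We show by induction on $j$ that $\rho^k\in\nu_k(j)$ for all $k\le k_j$.
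Since $\sigma'$ completes $v$ from $i_j$ on, $\enc(\sigma'_{\ge i_j})$ is a resolution of $w_{\ge k_j}$.
By (C1), it belongs to $\nu_{k_j}(j)$.
The words $\sigma_{\ge i_j}$ and $\sigma'_{\ge i_j}$ have the same $\kappa_j$-color, so $\rho^{k_j}\in\nu_{k_j}(j)$.
Now let $k<k_j$ and assume $\rho^{k+1}\in\nu_{k+1}(j)$.
For $j'<j$ we have $k+1\le k_{j'}$, hence also $\rho^{k+1}\in\nu_{k+1}(j')$.
Then (C2) gives $\rho^k\in\nu_k(j)$, which completes the induction.

By (C3), $\rho^0\vDash\phi$.
But $\dec(\rho^0)=\sigma$ violates $\psi$, contradicting~\eqref{eq:dec}.
\qed
\end{proof}

Winning the verification game of~\cite{pe} implies that the automaton accepts every word of the model.
Item 2 therefore also limits that game, for any automaton whose accepting runs yield certificates.

\begin{corollary}\label{cor:undecidable}
For continuous-time formulas of temporal depth at most four, Problem~\ref{prob} is undecidable for every $K\ge2$, and so is the existence of an equivalent exact formula.
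For no function $f$ is there an algorithm that returns a number between $\wdt(\phi)$ and $f(\wdt(\phi))$ for all such $\phi$.
\end{corollary}
\begin{proof}
Each such algorithm would decide the tiling problem by Theorem~\ref{thm:main} and Lemma~\ref{lem:sound}.
For the last claim, take $K\ge\max\{2,f(1),f(2)\}$ and compare the output with $K$.
\qed
\end{proof}

\begin{corollary}\label{cor:size}
Fix $K\ge2$.
There is no computable $f$ such that every $\phi$ of temporal depth at most four that has an exact equivalent has a complete scheme of width at most $K$ and size at most $f(|\phi|)$.
In particular, the number of subformulas of a smallest exact equivalent has no computable bound.
\end{corollary}
\begin{proof}
Given such an $f$, build $\phi$ from $T$.
By Theorem~\ref{thm:main}, $T$ tiles the plane iff it tiles a strip of height $H(K,f(|\phi|))$.
The latter is decidable, since it asks for a cycle in the finite graph of matching columns.
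The second claim follows by Lemma~\ref{lem:sound}.
\qed
\end{proof}

Both corollaries remain true if completeness is required only on words with at most two switches per slice, since $\SSS$ has no other words.
We also obtain a statement about semantic minimization in discrete time.

\begin{corollary}\label{cor:kleene}
It is undecidable whether a formula of temporal depth two, with temporal operators $\Next$, $\Diamond$ and $\Box$ only, is equivalent to a Kleene-exact LTL formula.
\end{corollary}
\begin{proof}
If $T$ does not tile the plane, $\psi$ has such an equivalent by Lemma~\ref{lem:rewrite}.
If $\psi$ has one, then $\wdt(\phi)\le2$ by Lemmas~\ref{lem:transfer} and~\ref{lem:sound}, so $T$ does not tile the plane.
\qed
\end{proof}

For finite words and unrestricted formulas, the analogue of Corollary~\ref{cor:kleene} can also be derived from~\cite{kuperberg,km}, using the relation between hazard-free and monotone computation in~\cite{hazard}.

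\begin{remark}\label{rem:five}
Without the bound on temporal depth, Theorem~\ref{thm:main} holds with five propositions.
Let $\Var=\{\beta_0,\ldots,\beta_{r-1}\}$.
Serialize each letter into $r$ letters over two variables $d$ and $f$, where the $i$th letter gives $d$ the status of $\beta_i$, and $f$ is true for $i=0$ and false otherwise.
In formulas, replace $\beta_i$ by $\Next^id$, $\neg\beta_i$ by $\Next^i\neg d$, $\Next$ by $\Next^r$, $\alpha\Until\alpha'$ by $(\neg f\lor\alpha)\Until(f\land\alpha')$, and $\alpha\Release\alpha'$ by $(f\land\alpha)\Release(\neg f\lor\alpha')$.
Then add the conjunct
\[
 f\land\Box\Bigl(\neg f\lor\bigl(\Next^rf\land\bigwedge_{0<i<r}\Next^i\neg f\bigr)\Bigr).
\]
All completions of a partial word satisfy this conjunct iff the word is a serialization, and on serializations the transformation preserves truth.
Hence it preserves equivalence and Kleene-exactness.
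Lemma~\ref{lem:fool} carries over by composing the colorings with the serialization and multiplying positions by $r$.
The proof of Theorem~\ref{thm:main} now applies with the two variables $d$ and $f$.
\end{remark}

\section{Illustrative Examples}\label{sec:example}

We first show a case where rewriting helps.
Consider $\Box((p\land g)\lor(\neg p\land b))$ on a signal word where $g$ and $b$ always hold, and $p$ switches in the same slice as some other proposition.
The word is good, but the automaton rejects it, because neither disjunct is guaranteed inside that slice.
Adding the redundant disjunct $g\land b$, as in~\cite{huffman}, makes the formula exact.
Indeed, every valuation that contains $w_k\cap w_{k+1}$ occurs in some passage, and the three disjuncts are all the prime implicants.
More generally, Proposition~\ref{prop:finite} gives width at most two for the seven specifications tested in~\cite{pe} that use only $\Diamond$ and $\Box$.

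For a case where rewriting cannot help, take $K=3$ and a single tile with four equal labels.
A vertex is then one of $65$ lanes on a ring, marked or unmarked.
We can view a walk as a flight that may change lane after each mark, and a letter as a report of one move.
Apart from the format of the reports, $\psi$ says that if $\fin$ is ever raised, then the reports do not form one uninterrupted flight.
The model $\SSS$ sometimes leaves open which of two parallel moves was reported, and it raises $\fin$ only after every reading of the reports has been interrupted.
One checks this by following a single track.
Nevertheless, by Theorem~\ref{thm:main}, no scheme that passes only \emph{true}, \emph{false} or \emph{unknown} for each subformula verifies this model, whichever equivalent formula it is given.

\section{Conclusions}

When two propositions may switch in one sampling interval, a fifth observation keeps the translation to $\mathit{AP}$-observation automata sound.
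No fixed width keeps it complete, even with arbitrary untimed assertions and arbitrary rewriting.
The width that a specification needs cannot be approximated by an algorithm, and a successful rewriting can be larger than any computable bound.

The lower bound does not cover assertions that refer to switching times or to the sampling grid, and we leave that case open.
It would also be useful to find larger fragments than that of Proposition~\ref{prop:finite} on which the width is computable, and to know whether fewer than five propositions suffice for undecidability.

\begin{thebibliography}{14}

\bibitem{blms}
Barrington, D.A.M., Lu, C.J., Miltersen, P.B., Skyum, S.: Searching constant width mazes captures the $\mathrm{AC}^0$ hierarchy. In: STACS (1998)

\bibitem{berger}
Berger, R.: The undecidability of the domino problem. Memoirs of the AMS \textbf{66} (1966)

\bibitem{bg}
Bruns, G., Godefroid, P.: Generalized model checking: Reasoning about partial state spaces. In: CONCUR (2000)

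\bibitem{eichelberger}
Eichelberger, E.B.: Hazard detection in combinational and sequential switching circuits. IBM J. Res. Dev. \textbf{9}(2) (1965)

\bibitem{gh}
Godefroid, P., Huth, M.: Model checking vs. generalized model checking: Semantic minimizations for temporal logics. In: LICS (2005)

\bibitem{huffman}
Huffman, D.A.: The design and use of hazard-free switching networks. J. ACM \textbf{4}(1) (1957)

\bibitem{hazard}
Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A., Sreenivasaiah, K.: On the complexity of hazard-free circuits. J. ACM \textbf{66}(4) (2019)

\bibitem{kr}
Krohn, K., Rhodes, J.: Algebraic theory of machines I. Trans. AMS \textbf{116} (1965)

\bibitem{kuperberg}
Kuperberg, D.: Positive first-order logic on words and graphs. Log. Methods Comput. Sci. \textbf{19}(3) (2023)

\bibitem{km}
Kuperberg, D., Moreau, Q.: Positive and monotone fragments of FO and LTL. arXiv:2406.17693 (2024)

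\bibitem{lamport}
Lamport, L.: What good is temporal logic? In: IFIP Congress (1983)

\bibitem{pnueli}
Pnueli, A.: The temporal logic of programs. In: FOCS (1977)

\bibitem{pe}
Pruekprasert, S., Eberhart, C.: $\mathit{AP}$-observation automata for abstraction-based verification of continuous-time systems (extended version). arXiv:2509.08343 (2025)

\bibitem{vw}
Vardi, M.Y., Wolper, P.: An automata-theoretic approach to automatic program verification. In: LICS (1986)

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

List the subformulas of $\phi$ so that each comes after its proper subformulas.
The component of $\chi$ has two assertions: the set of models of $\chi$, and the set of all total words.
Given $\widehat w\vDash\phi$, choose the first at time $k$ iff $\chi$ holds at the letter $w_k$ of $\widehat w$.
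Then (C3) holds.

In a clean slice, replacing a passage by the single letter $w_k$ changes a word only by stuttering, provided that the passage is followed by $w_{k+1}$.
We may therefore assume, in every slice, that all letters of the passage $\pi_k$ contain $u_k$.
Then $w_k\pi_k$ contains $w_ku_k^{|\pi_k|}$ letter by letter.
Applying this to all slices from $k$ on, monotonicity and invariance under stuttering give (C1).

For (C2), suppose that $\chi$ is asserted at time $k$, and compare the words
\[
 w_k\,u_k^{|\pi|}\,w_{k+1}u_{k+1}\ldots\qquad\text{and}\qquad w_k\,\pi\,\rho.
\]
By the hypothesis on $\rho$, every subformula of $\chi$ that holds at position $|\pi|+1$ of the first word holds there in the second.
The same follows at positions $|\pi|,\ldots,0$ in turn, by induction on subformulas and the laws
\[
 \alpha\Until\alpha'\equiv\alpha'\lor(\alpha\land\Next(\alpha\Until\alpha')),\qquad
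 \alpha\Release\alpha'\equiv\alpha'\land(\alpha\lor\Next(\alpha\Release\alpha')).
\]
The first word satisfies $\chi$, so $w_k\pi\rho$ does, and hence so does $\pi\rho$.
\qed

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

The \emph{type} of a total word is the set of subformulas of $\phi$ that it satisfies.
By the laws above, $\pi$ and the type of $\rho$ determine the type of $\pi\rho$.
Use one component, with the assertion ``the type belongs to $Y$'' for every set $Y$ of types.
At time $k$, let $Y$ be the set of types of $\Res(w_{\ge k})$.
Then (C1) holds, and (C3) holds if $w$ is good.
In (C2), $\rho$ has the type of some $\rho'\in\Res(w_{\ge k+1})$, so $\pi\rho$ has the type of $\pi\rho'\in\Res(w_{\ge k})$.

Now suppose that $\phi$ uses only $\Diamond$ and $\Box$.
Let $\iota(\rho)$ consist of the $\Diamond$-subformulas that hold on $\rho$ and the $\Box$-subformulas that fail on $\rho$.
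Then $\iota(\pi\rho)$ contains $\iota(\rho)$ and is determined by $\pi$ and $\iota(\rho)$.
For each set $I$ of temporal subformulas, take a component with the assertion ``$\iota\ne I$'' and the trivial assertion.
Order the components compatibly with inclusion.
Assert $\iota\ne I$ at time $k$ iff it holds for all of $\Res(w_{\ge k})$, so that (C1) holds.

Suppose that (C2) fails for $I$, so that $\iota\neq I$ is asserted at time $k$ and $\iota(\pi\rho)=I$.
Then $I'=\iota(\rho)\subseteq I$, so $\rho$ satisfies the assertion of component $I'$ at time $k+1$.
Hence some $\rho'\in\Res(w_{\ge k+1})$ has $\iota(\rho')=I'$.
The resolution $\pi\rho'$ then has $\iota(\pi\rho')=I$, a contradiction.
Finally, a word as in (C3) has the same first letter and the same value of $\iota$ as some resolution of $w$, and these determine the truth of $\phi$.
\qed

\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

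For item 1, consider a stack $W_1\prec\dots\prec W_\ell$ of walks of length $2\ell$, and the source vertices at its $2\ell$ positions.
All the walks are marked at the same positions.
If at least two positions are marked, let $I$ extend from just after the first up to and including the second.
Otherwise, let $I$ consist of $\ell$ consecutive positions of which at most the last is marked.

On $I$, each walk has a constant lane and describes a tiled rectangle with rows $0,\ldots,m$.
So the lane difference $d_j\in[1,m]$ from $W_j$ to $W_{j+1}$ is constant on $I$, and row $0$ of $W_{j+1}$ equals row $d_j$ of $W_j$.
Pile up the rows $0,\ldots,d_j-1$ of $W_j$ for $j=1,\ldots,\ell-1$, followed by row $0$ of $W_\ell$.
This is a tiled rectangle of height at least $\ell$.
With the second choice of $I$, it has width $\ell$.
With the first choice, each row begins and ends with its stored label $\gamma$, so the rectangle can be repeated horizontally.
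In both cases, $T$ tiles an $\ell\times\ell$ square.

For item 2, two vertical grid lines of the strip carry the same sequence of labels.
Put two copies of the rectangle between them side by side.
The result has even width $s$ and equal west and east sides.
Let $R_i$ list its columns, restricted to rows $i,\ldots,i+m$.
Give these vertices the west labels of those rows as $\gamma_0,\ldots,\gamma_m$, give them lane $i\bmod(2m+1)$, and mark only the last one.
Consecutive vertices of $R_i$ are joined by edges of the first kind.
The last vertex of any $R_i$ is joined to the first vertex of any $R_j$ by an edge of the second kind.
If $1\le j-i\le m$, then $d=j-i$ witnesses $R_i\prec R_j$.
\qed

\subsection{Proof of Lemma~\ref{lem:rewrite}}\label{app:rewrite}

By compactness, $T$ tiles no $\ell\times\ell$ square for some $\ell$.
We construct a negation-free formula $\Lambda$ over atoms $[e]$, read as ``$e$ belongs to the current list'', that holds on a sequence of small sets iff it has an infinite track.
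This suffices.
Let $\bar\Lambda$ be the negation normal form of $\neg\Lambda$, with each $\neg[e]$ replaced by $\No_e$.
Then $\Box\Sm\land(\Box\neg\fin\lor\bar\Lambda)$ holds on a partial word iff~\eqref{eq:good} does.
It is therefore equivalent to $\psi$ and Kleene-exact.

\paragraph{Heights.}
A \emph{window} is a walk $W=e_0\ldots e_{2\ell-1}$.
It is \emph{present} at the positions where $P_W=\bigwedge_j\Next^j[e_j]$ holds.
A window $W'$ \emph{follows} $W$ if it arises by deleting the first edge of $W$ and appending an edge.
A \emph{thread} on an interval assigns a present window to each position, each following the previous one.
There is an infinite track iff there is a thread on $[0,\infty)$.

The \emph{height} $h(W)$ is the largest number of walks in a stack that starts with $W$.
By Lemma~\ref{lem:graph}, $h(W)\in[1,\ell]$, and $W\prec W'$ implies $h(W)>h(W')$.
Distinct threads on an interval spell distinct tracks on a common interval.
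So Lemma~\ref{lem:parallel} gives:
\begin{quote}
$(*)$ Of two distinct threads on the same interval, one has strictly greater height than the other at every position.
\end{quote}

A \emph{family} $G$ consists of a negation-free formula $G_W$ for each window $W$.
Disjunctions of families are taken componentwise, and $\bigvee G$ abbreviates $\bigvee_WG_W$.
For each interval $J\subseteq[1,\ell]$ and each family $G$, we define families $F^J[G]$ and $I^J$ with the following meanings at a position $i$:
\begin{itemize}
\item $F^J[G]_W$: some thread on an interval $[i,k]$ starts with $W$, has heights in $J$ on $[i,k)$, and ends in a window $W'$ such that $G_{W'}$ holds at $k$;
\item $I^J_W$: some thread on $[i,\infty)$ starts with $W$ and has all its heights in $J$.
\end{itemize}
We can then take $\Lambda=\bigvee I^{[1,\ell]}$.
The definition is by induction on $|J|$, starting from $F^\emptyset[G]_W=P_W\land G_W$ and $I^\emptyset_W=\bot$.

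\paragraph{Sweeps.}
Let $J=[a,b]$ with $a\le b$, and put $J^-=[a,b-1]$ and $J^+=[a+1,b]$.
Let $(G|c)_W$ be $G_W$ if $h(W)=c$, and $\bot$ otherwise.
Let $S[G]_W$ be $P_W\land\bigvee_{W'\text{ follows }W}\Next G_{W'}$ if $h(W)\in J$, and $\bot$ otherwise. Define
\[
 Q[G]=S\Bigl[F^{J^-}\bigl[\,F^{J^+}[G|a]\,\big|\,b\,\bigr]\Bigr],\qquad
 Z[G]=F^\emptyset[G]\lor S\Bigl[F^{J^-}\bigl[F^{J^+}[G]\bigr]\Bigr].
\]
A \emph{sweep} from $i$ is a thread with all heights in $J$ that runs from $i$ to its first position $j>i$ of height $b$, and then ends at its first position $k\ge j$ of height $a$.
By the induction hypothesis, $Q[G]_W$ says that some sweep from the current position starts with $W$ and satisfies $G$ at its end.

A sweep from $i$ and a sweep from $i'\in\{i,i+1\}$ agree on their common interval.
Indeed, this interval starts at $i'$ and is nonempty, and the sweep that ends first attains both $a$ and $b$ in it.
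As both sweeps have heights in $J$, neither is strictly higher throughout, and $(*)$ applies.
Consequently:
\begin{quote}
$(**)$ All sweeps from a given position start with the same window. If there are sweeps from consecutive positions, their first windows form a thread with heights in $J$.
\end{quote}

The formula $Z[G]_W$ implies the intended meaning of $F^J[G]_W$.
Conversely, it holds whenever that meaning is witnessed by a thread on $[i,k]$ that contains no sweep from $i$ ending before $k$.
If $k=i$, the first disjunct holds.
Otherwise, let $j$ be the first position of height $b$ in $(i,k)$, or $k$ if there is none.
The heights lie in $J^-$ on $(i,j)$ and in $J^+$ on $[j,k)$, so the second disjunct holds.

\paragraph{The induction step.}
Writing $\top$ also for the constant family, put
\begin{align*}
 F^J[G]_W&=Z[G]_W\lor\Bigl(Q[\top]_W\land\bigl(({\textstyle\bigvee}Q[\top])\Until({\textstyle\bigvee}Q[Z[G]])\bigr)\Bigr),\\
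 I^J_W&=\bigl(Q[\top]_W\land\Box{\textstyle\bigvee}Q[\top]\bigr)\lor F^J\bigl[I^{J^-}\lor I^{J^+}\bigr]_W.
\end{align*}

Suppose that the second disjunct of $F^J[G]_W$ holds at $i$.
Then there are sweeps from all positions of some interval $[i,j]$, and the last of them satisfies $Z[G]$ at its end.
By $(**)$, their first windows form a thread that starts with $W$.
Continuing it along the last sweep, and then along the thread supplied by $Z[G]$, gives the required thread.

Conversely, take a thread on $[i,k]$ as in the meaning of $F^J[G]_W$.
If it contains no sweep from $i$ ending before $k$, then $Z[G]_W$ holds.
Otherwise, let $j$ be the last position from which it contains a sweep ending before $k$, and let $j'>j$ be the end of that sweep.
The thread contains a sweep from every position in $[i,j]$.
It contains none from $j'$ that ends before $k$, so it satisfies $Z[G]$ at $j'$.
Thus the second disjunct holds.

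Finally, each disjunct of $I^J_W$ yields an infinite thread with heights in $J$, the first by $(**)$.
Conversely, such a thread either attains both $a$ and $b$ infinitely often or eventually stays in $J^-$ or in $J^+$.
In the first case it contains a sweep from every position, and the first disjunct holds.
In the other case the second disjunct holds.
\qed

\subsection{Proof of Lemma~\ref{lem:collision}}\label{app:collision}

Define
\[
 \varepsilon_j=(4C)^{-j},\qquad n_0=1,\qquad M_j=(2mn_j/\varepsilon_{j+1})^2,\qquad n_{j+1}=M_jn_j.
\]
These numbers do not depend on $N$.
We first take any $N$ and identify the alphabet with $\Z_N$.
We write $x_{\le t}$ for $x_1\ldots x_t$.

\paragraph{Claim.}
For all $0\le j\le D$ and $p\ge0$, there are indices $p<t_0\le\dots\le t_j\le p+n_j$ and a vector $d\in\{0,\ldots,m\}^{p+n_j}$, with $d_t\ne0$ iff $t\ge t_0$, such that a uniformly random $x\in\Z_N^{p+n_j}$ satisfies
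\begin{equation}\label{eq:event}
 \kappa_i(x_{\le t_i})=\kappa_i((x+d)_{\le t_i})\quad\text{for all }1\le i\le j
\end{equation}
with probability at least $\varepsilon_j$.

\medskip
For $j=0$, take $t_0=p+1$ and $d_{p+1}=1$.
Assume the claim for some $j<D$.
Let $M=M_j$, $p_r=p+rn_j$ for $0\le r\le M$, and $n=p_M=p+n_{j+1}$.

\paragraph{A segment of small influence.}
For $g\colon\Z_N^n\to\mathbb R^C$, let $\|g\|^2=\mathbb E_x|g(x)|^2$, where $|\cdot|$ is the Euclidean norm.
Translations of the argument are commuting isometries.
Hence the operators $(A_tg)(x)=\frac12(g(x)+g(x+\mathbf e_t))$, where $\mathbf e_t$ is the $t$th unit vector, are commuting contractions.
Let $f(x)$ be the standard basis vector of $\mathbb R^C$ indexed by $\kappa_{j+1}(x)$, and put
\[
 g_r=\Bigl(\prod_{p_r<t\le n}A_t\Bigr)f.
\]
All values of $g_r$ are probability vectors, and $0\le\|g_0\|^2\le\dots\le\|g_M\|^2=1$.
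Choose $r\in[1,M]$ with $\|g_r\|^2-\|g_{r-1}\|^2\le1/M$, and write $g=g_r$.
For $t\in(p_{r-1},p_r]$ we have $\|g_{r-1}\|\le\|A_tg\|$, so the parallelogram law gives
\[
 \|g-g(\cdot+\mathbf e_t)\|^2=4\bigl(\|g\|^2-\|A_tg\|^2\bigr)\le4/M.
\]

Apply the induction hypothesis with $p_{r-1}$ in place of $p$.
It gives indices $t_0,\ldots,t_j$ and a vector $d'$ supported in $(p_{r-1},p_r]$, which we extend by zeros to length $n$.
Let $\Omega\subseteq\Z_N^n$ be the corresponding event~\eqref{eq:event}.
It has probability at least $\varepsilon_j$ and depends only on $x_{\le p_r}$.
Since $d'$ is a sum of at most $mn_j$ of the unit vectors above,
\begin{equation}\label{eq:influence}
 \|g-g(\cdot+d')\|\le2mn_j/\sqrt M=\varepsilon_{j+1}.
\end{equation}

\paragraph{Recurrence on the remaining coordinates.}
Let $\mathbf u$ be the indicator vector of $(p_r,n]$, which is zero if $r=M$.
For any $x$, the sum of the $2C$ probability vectors $g(x+2i\mathbf u)$, $0\le i<2C$, has squared norm at least $(2C)^2/C=4C$.
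The diagonal terms contribute at most $2C$.
So the average of $\langle g(x+2i\mathbf u),g(x+2i'\mathbf u)\rangle$ over the pairs $i<i'$ is at least $1/(2C)$.
Multiply by the indicator $1_\Omega(x)$ and take expectations.
Since $\Omega$ is invariant under translation by $\mathbf u$, some $a\in[1,2C-1]$ satisfies
\[
 \mathbb E_x\bigl[1_\Omega(x)\langle g(x),g(x+2a\mathbf u)\rangle\bigr]\ge\frac{\varepsilon_j}{2C}=2\varepsilon_{j+1}.
\]
By~\eqref{eq:influence} and the Cauchy--Schwarz inequality,
\[
 \mathbb E_x\bigl[1_\Omega(x)\langle g(x),g(x+2a\mathbf u+d')\rangle\bigr]\ge\varepsilon_{j+1}.
\]
Let $\eta,\eta'$ be independent uniformly random $0/1$ vectors supported in $(p_r,n]$.
By the definition of $g$, the last expectation is the probability that
\[
 x\in\Omega\quad\text{and}\quad\kappa_{j+1}(x+\eta)=\kappa_{j+1}(x+2a\mathbf u+d'+\eta').
\]
Fix $\eta,\eta'$ for which this probability, now over $x$ alone, is at least $\varepsilon_{j+1}$.
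Replace $x$ by $x-\eta$, which preserves $\Omega$, and put
\[
 d=d'+2a\mathbf u+\eta'-\eta,\qquad t_{j+1}=n.
\]
The vector $d$ agrees with $d'$ up to $p_r$, and its later entries lie in $[2a-1,2a+1]\subseteq[1,m]$.
This proves the claim for $j+1$.

\paragraph{Removing the wrap-around.}
Apply the claim with $j=D$, $p=0$, $n=n_D$ and $N=1+mn/\varepsilon_D$.
The probability that some coordinate of $x$ lies in $[N-m,N-1]$ is at most $mn/N<\varepsilon_D$.
Hence some $x$ without such a coordinate satisfies~\eqref{eq:event}.
For this $x$, the sum $y=x+d$ involves no reduction modulo $N$, and $x$ and $y$ are as required.
\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

The word $w$ is one of its own resolutions, so it satisfies $\WF$.
Thus $c$ changes in infinitely many slices, and each of them is a clean slice between idle samples.
It follows that $\widehat w$ is clocked and satisfies $\WF$, and that the rounds of $w$, of $\widehat w$ and of every resolution correspond.
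Fix a round $i\ge0$ and a variable $\beta$, and consider the values of $(p_\beta,q_\beta)$ in the samples of that round.
\begin{itemize}
\item Some sample shows $10$. Then $\beta$ is true at position $i$ of $\dec(\widehat w)$ and of the decoding of every resolution.
\item No sample shows $10$, and some slice goes between $00$ and $11$.
The letter $u_k$ of that slice contains neither $\neg p_\beta$ nor $q_\beta$.
No letter of this round of $\widehat w$ contains both $p_\beta$ and $\neg q_\beta$.
So $\beta$ is undetermined at position $i$ of $\dec(\widehat w)$.
A resolution can make it true by passing through $10$, or false by passing through $01$ in every such slice.
\item In the remaining case, the samples lie in $\{00,01,11\}$, and consecutive samples share $\neg p_\beta$ or $q_\beta$.
The shared literal belongs to $u_k$ and to every letter of a passage.
So $\beta$ is false at position $i$ in all decodings.
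\end{itemize}
The choices in the second case concern different slices for different rounds, and different propositions for different variables.
They can therefore be made independently, which proves the first statement.

Now let $\alpha$ be Kleene-exact, and let $w$ be good for $\WF\land\alpha^\sharp$.
By the first statement and~\eqref{eq:dec}, all completions of $\dec(\widehat w)$ satisfy $\alpha$.
Hence $\dec(\widehat w)\vDash\alpha$, and so $\widehat w\vDash\WF\land\alpha^\sharp$.
\qed

\end{document}
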